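# Counting the Failures of Stochastic Common Learning

Claude

*Autonomous unpublished manuscript*

A group of $n$ agents, with a common prior and $M$ private types in all, observes a public stochastic process. We ask in how many periods it can fail to be common $p$-belief that their forecasts of the next outcome are within $\delta$ of each other. For $M\ge 8n$ and $\delta\le 1/6$ we determine the largest expected number of such periods, up to a factor that depends only on $n$. For fixed $n$ and $p\in(0,1)$ it is of order $\delta^{-2}$ times $\log M$, $M$, or $M^2$, according as $p$ is below, at, or above $1/n$. For common belief that no agent expects to learn much about the others' types in the next period, the three orders become $\log M$, $M\log M$, and $M^2\log M$. *Journal of Economic Literature* Classification Numbers: C72, C73, D82, D83.

## 1. Introduction

This paper measures how much harder it is to learn commonly than to learn. Monderer and Samet (1995) considered agents who share a prior, hold finitely many private types, and watch the same stochastic process. They proved that the agents' forecasts merge, and that the merging is eventually common $p$-belief for every $p<1$. Their proof needs the number $M$ of types to be finite, but it does not say what a large $M$ costs.

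The date from which common belief holds admits no bound in terms of $M$, because uninformative periods can be inserted into any process. The same obstacle arises for a single forecaster, and there the remedy is to count the periods in which the forecast of the *next* outcome is off by $\delta$ or more. Bounds on this count go back to Solomonoff (1978). They are the basis of reputation theory in Fudenberg and Levine (1992), Sorin (1999), and Gossner (2011). In the present model the entropy argument shows that, whatever the process, the agents disagree in only $O(\delta^{-2}\log M)$ periods in expectation.

We count the periods in which their agreement is not common $p$-belief. We also count those in which it is not common $p$-belief that learning about the types has slowed down, in the sense that each agent expects her posterior over them to move by less than $\delta$ in the next period. For fixed $n$ and $p$, large $M$, and small $\delta$, the worst-case expected counts have the following orders, each multiplied by $\delta^{-2}$.

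| Event to be commonly $p$-believed | $p<1/n$ | $p=1/n$ | $1/n<p<1$ |
|---|---|---|---|
| Forecasts of the next outcome agree | $\log M$ | $M$ | $M^2$ |
| Learning about types has slowed down | $\log M$ | $M\log M$ | $M^2\log M$ |

The first row comes from a single formula that is sharp uniformly in $p$. It therefore also describes the transition at $1/n$ and the behavior as $p\to1$.

For an illustration, suppose that two firms can enter a joint venture in each period. Entry costs $p$, and it pays $1$ if both enter and their forecasts agree. In equilibrium both can enter only when agreement is common $p$-belief. If $p<1/2$, this requirement fails in $O(\log M)$ periods on average, the same bound as for actual disagreement. If $p>1/2$, it can fail in order $M^2$ periods in which the two forecasts are in fact identical and correct.

The closest earlier result is the critical path theorem of Kajii and Morris (1997); see also Morris (1999) and Oyama and Takahashi (2020). It bounds the factor by which higher-order beliefs can magnify a small probability, and the threshold $1/n$ comes from it. Multiplying this factor by the entropy bound gives the upper bounds in the first column of the table. Above the threshold, however, the factor is exponential in $M$, as the electronic mail game of Rubinstein (1989) suggests. We show that learning cannot realize this exponential loss. Roughly, a type whose forecast departs from the public one loses public probability on a logarithmic scale, and after $O(M/\delta^2)$ departures it is too unlikely to matter. We also show that a single process can make a constant fraction of the types use up this allowance at different times.

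Other quantitative results address different questions. The dialogue of Geanakoplos and Polemarchakis (1982) reaches common knowledge in $O(M)$ rounds, but it is one particular process. Aaronson (2005) bounds the communication needed for approximate agreement, rather than for common belief in it. Pawlowitsch, Schrott, and Toneian (2026) bound the disagreement that is compatible with approximate common knowledge. In the model of Cripps, Ely, Mailath, and Samuelson (2008), with finitely many signals drawn independently over time given the state, Frick, Iijima, and Ishii (2023) show that common and individual learning have the same asymptotic exponential rate. They fix the signal structure and let time grow. Uniformly over public processes, we find that the two kinds of learning are exponentially far apart when $p>1/n$.

## 2. The Counting Theorem

There are $n\ge2$ agents with a common prior $\mu$ on a measurable space $\Omega$. Agent $i$ starts with a finite partition $\Pi_i^0$, whose elements are her *types*. Types of different agents are regarded as distinct. The model has *size $M$* if there are at most $M$ types in all. The elements of the join of the initial partitions are *profiles*.

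All agents observe discrete random variables $f^1,f^2,\dots$, the *outcomes*. A *history* of length $t$ is an element of the partition generated by $f^1,\dots,f^t$, and $\Pi_i^t$ is the join of this partition with $\Pi_i^0$. The only history of length $0$ is $\Omega$. We delete from $\Omega$ all null intersections of a profile with a history.

Fix $0<p<1$. For an event $E$ let

$$B_t^p(E)=\{\omega:\mu(E\mid\Pi_i^t(\omega))\ge p\text{ for all }i\},\qquad C_t^p(E)=\bigcap_{k\ge1}(B_t^p)^k(E).$$

We use two standard properties of common belief (Monderer and Samet, 1989):

$$G\subseteq E\cap B_t^p(G)\ \Longrightarrow\ G\subseteq C_t^p(E),\tag{1}$$

$$C_t^p(E)\subseteq B_t^p(E)\cap B_t^p(C_t^p(E)).\tag{2}$$

Write $\phi^t(X)$ for the distribution of $f^{t+1}$ given the event $X$, and $\|\cdot\|$ for total variation distance, which is half the $\ell^1$ distance. The event that forecasts agree is

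$$A_t^\delta=\{\omega:\|\phi^t(\Pi_i^t(\omega))-\phi^t(\Pi_j^t(\omega))\|<\delta\text{ for all }i,j\}.$$

Let $N_A(\omega)$ be the number of $t\ge0$ with $\omega\notin C_t^p(A_t^\delta)$. With natural logarithms, set

$$\lambda=\frac{(n-1)p}{1-p},\qquad R=1+\lambda+\dots+\lambda^{M-1},$$

$$\Phi=M\log\Big(1+\frac RM\Big)+R\log\Big(1+\frac MR\Big).$$

**Theorem 1 (The Counting Theorem).**

(a) *In every model of size $M$, and for every $\delta>0$,*
$$\mathbf E N_A\le 12n\,\Phi/\delta^2.$$

(b) *There is $c_n>0$, depending only on $n$, such that for all $p\in(0,1)$, $M\ge8n$, and $0<\delta\le1/6$, some model of size $M$ has*
$$\mathbf E N_A\ge c_n\,\Phi/\delta^2.$$
*In this model the outcomes are binary, and their law depends on the profile only through the type of agent 1.*

For fixed $p<1/n$ we have $\lambda<1$, so $R$ is bounded and $\Phi$ is of order $\log M$. For $p=1/n$ we have $R=M$ and $\Phi=2M\log2$. For fixed $p>1/n$, $\Phi$ is asymptotic to $M^2\log\lambda$.

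Part (b) is proved in Section 3. Part (a) rests on two lemmas. The first is a finite form of the critical path theorem, and its proof adapts the potential argument of Oyama and Takahashi (2020).

**Lemma 1.** *Let $h$ be a history of length $t$, let $w=\mu(\cdot\mid h)$, and let $S$ be a set of types. If $E$ contains every state of $h$ that lies in no type of $S$, then*
$$1-w(C_t^p(E))\le\sum_{a\in S}\min\{1,Rw(a)\}.$$

*Proof.* If $S$ is empty, apply (1) with $G=h$. Otherwise put $D_0=S$. Given $D_j$, let $G_j$ be the set of states of $h$ that lie in no type of $D_j$. If some type $a\notin D_j$ satisfies $w(a\cap G_j)<p\,w(a)$, add one such type to form $D_{j+1}$. The procedure stops at some $m\le M-1$. Then $G_m\subseteq E\cap B_t^p(G_m)$, so $G_m\subseteq C_t^p(E)$.

Let $u_j=1-w(G_j)$, and let $k_j(\omega)$ be the number of types in $D_j$ that contain $\omega$. Put

$$Q_j=\int_{\{k_j\ge1\}}(n-k_j)\,dw=nu_j-\sum_{a\in D_j}w(a).$$

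Suppose $a$ is the type added to $D_j$. Then $u_{j+1}-u_j=w(a\cap G_j)<p\,w(a)$. On $(a\cap h)\setminus G_j$ we have $1\le k_j\le n-1$. Hence

$$u_{j+1}-u_j\le\frac p{1-p}\,w(a\setminus G_j)\le\frac p{1-p}\,Q_j.$$

The types in $D_0$ have total probability at least $u_0$. Those in $D_j\setminus D_0$ have total probability at least $(u_j-u_0)/p$. Therefore

$$Q_j\le\Big(n-\frac1p\Big)u_j+\frac{1-p}p\,u_0.$$

The last two displays give $u_{j+1}\le\lambda u_j+u_0$, and so $u_m\le Ru_0\le R\sum_{a\in S}w(a)$. Since also $u_m\le1$, the lemma follows. ∎

The second lemma supplies a potential that pays for each term of this sum. For $x\ge0$ let

$$\psi(x)=(1+x)\log(1+x)-x\log x,$$

with $\psi(0)=0$. This function is nonnegative and concave, with $\psi''(x)=-1/(x(1+x))$. Note that $M\psi(R/M)=\Phi$.

**Lemma 2.** *Let $Z\ge0$ satisfy $\mathbf EZ=1$ and $\mathbf E|Z-1|=2\Delta$. Then for every $x>0$,*
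$$\psi(x)-\mathbf E\,\psi(xZ)\ge\tfrac13\min\{1,x\}\,\Delta^2.$$

*Proof.* Put $\chi(z)=\psi(x)+x\psi'(x)(z-1)-\psi(xz)$, so that the left side equals $\mathbf E\chi(Z)$. We have $\chi(1)=\chi'(1)=0$, and for $z>0$,

$$\chi''(z)=\frac x{z(1+xz)}\ge\frac x{1+x}\cdot\frac1{(1+|z-1|)^2}.$$

Integrating twice gives $\chi(z)\ge\frac x{1+x}\,g(|z-1|)$, where $g(y)=y-\log(1+y)$. By continuity this also holds at $z=0$.

The function $g$ is convex, and $g(y)=\int_0^y s/(1+s)\,ds\ge y^2/6$ for $0\le y\le2$. Since $\Delta\le1$, Jensen's inequality yields $\mathbf E\chi(Z)\ge\frac x{1+x}\cdot\frac23\Delta^2$. Finally, $x/(1+x)\ge\frac12\min\{1,x\}$. ∎

*Proof of Theorem* 1(a). For a type $a$, let $x_t(a)$ be the random variable equal to $R\mu(a\mid h)$ on each history $h$ of length $t$. Fix such an $h$. If $a$ does not meet $h$, then $x_t(a)=x_{t+1}(a)=0$ on $h$. If it does, then $x_{t+1}(a)=x_t(a)Z$, where $Z$ is the likelihood ratio of $\phi^t(a\cap h)$ to $\phi^t(h)$ at the realized outcome. Given $h$, this ratio has mean $1$ and mean absolute deviation $2\Delta_a$, where

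$$\Delta_a=\|\phi^t(a\cap h)-\phi^t(h)\|.$$

Let $S$ consist of the types that meet $h$ and have $\Delta_a\ge\delta/2$. By the triangle inequality, every state of $h$ outside these types belongs to $A_t^\delta$. Lemmas 1 and 2 give

$$1-\mu(C_t^p(A_t^\delta)\mid h)\le\sum_{a\in S}\min\{1,x_t(a)\}\le\frac{12}{\delta^2}\sum_a\mathbf E\big[\psi(x_t(a))-\psi(x_{t+1}(a))\mid h\big].$$

Average over $h$ and sum over $t$. The sum telescopes and $\psi\ge0$, so

$$\mathbf EN_A\le12\delta^{-2}\sum_a\psi(R\mu(a)).$$

Each agent has at most $M$ types, and their probabilities sum to $1$. Padding with zeros and using concavity, we see that her types contribute at most $M\psi(R/M)=\Phi$ to the last sum. ∎

For forecasts of the next $k$ outcomes the bound is at most $k$ times as large. Indeed, for each residue of $t$ modulo $k$ one can apply the theorem to the process grouped into blocks of length $k$, after a shorter initial block.

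The theorem also applies to myopic Bayesian play in the sense of Jordan (1991), with arbitrarily correlated types.

**Corollary.** *In a model of size $M$, suppose that the outcomes are the action profiles of a repeated finite game. Suppose that each player's payoff lies in $[0,1]$ and depends only on the actions and her own type. In each period, let the players independently draw their actions from mixed best replies to their forecasts of the others' actions, each determined by the player's type and the history. Then the expected number of periods in which it is not common $p$-belief that the current mixed actions form an $\varepsilon$-equilibrium of the realized stage game is at most $192n^3\Phi/\varepsilon^2$.*

*Proof.* We use the factorization argument of Aumann and Brandenburger (1995). At a state of $A_t^\delta$, let $\sigma_j$ be the mixed action of player $j$. Let $\nu_j$ be the marginal of player 1's forecast on the actions of players $1,\dots,j$, so that $\nu_1=\sigma_1$. In player $j$'s forecast, her own action has law $\sigma_j$ and is independent of the other actions. Hence $\|\nu_j-\nu_{j-1}\otimes\sigma_j\|\le2\delta$.

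Thus player 1's forecast is within $2n\delta$ of $\sigma_1\otimes\dots\otimes\sigma_n$, and the same holds for every player. So $(\sigma_j)$ is a $4n\delta$-equilibrium. Take $\delta=\varepsilon/(4n)$ in Theorem 1(a). ∎

## 3. Slow Common Learning of the Next Outcome

As in Aumann and Maschler (1995), we describe a process by the motion of the public posterior. The posterior is represented by a vector $v$ of *weights* on profiles, to which it is proportional. Outcomes are $+$ and $-$, and there are two kinds of period.

* A *split* along a vector $u$, where $\sum_\theta u(\theta)=0$ and $|u|\le v$. At profile $\theta$ the outcome is $+$ with probability $\frac12+u(\theta)/(2v(\theta))$. The new weights are $v+u$ or $v-u$, each with public probability $\frac12$.
* A *cut* to weights $v'$, where $0\le v'\le v$. At $\theta$ the outcome is $+$ with probability $v'(\theta)/v(\theta)$, and then the new weights are $v'$. After $-$ the construction ends.

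Once a construction ends, all later outcomes are constant.

Fix an integer $d\ge1$. If $\sum_\theta u(\theta)=0$ and $d|u|\le v$, a *probe* along $u$ repeats the split along $u$ until the weights reach $v+du$ or $v-du$. Its duration is the time a simple random walk needs to reach $\pm d$, which has mean $d^2$. The mean is also $d^2$ conditional on any profile at which $u$ vanishes, since there too the outcomes are fair coin tosses.

The initial information is built on the staggered chain familiar from Rubinstein (1989) and Kajii and Morris (1997). There are *positions* $1,\dots,nK$, grouped into $K$ consecutive *blocks* of length $n$. Agent $i$ learns which of the intervals $\{j,\dots,j+n-1\}$, with $j\equiv i\pmod n$, contains the position. The intervals are truncated at the two ends. Thus agent 1 learns the block, and each other agent has $K+1$ types. The agent $i\equiv j\pmod n$ is the *owner* of position $j$. We shall add further information to this chain, and the next lemma is worded so as to cover the additions.

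**Lemma 3.** *Fix a history $h$ of length $t$, an event $E$, and a block $k$. Suppose that the following hold at the states of $h$.*

(i) *When the position is in block $k$, agent 1 assigns probability $0$ to $E$.*

(ii) *When the position is $j\le n(k-1)$, its owner assigns probability greater than $1-p$ to the positions $j+1,\dots,j+n-1$.*

*Then $C_t^p(E)$ contains no state of $h$ whose position is in one of the blocks $1,\dots,k$.*

*Proof.* Let $C=C_t^p(E)\cap h$. By (i) and (2), $C$ misses block $k$. Suppose it misses positions $j+1,\dots,nk$, where $j\le n(k-1)$. By (ii), at position $j$ the owner assigns probability less than $p$ to $C$. By (2), $C$ misses position $j$ as well. The lemma follows by downward induction. ∎

Since $(n-1)/\lambda=(1-p)/p$, condition (ii) holds at $j$ whenever the owner's belief is proportional to the total weights of the positions $j,\dots,j+n-1$ and

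$$\text{each of }j+1,\dots,j+n-1\text{ has more than }1/\lambda\text{ times the weight of }j.\tag{3}$$

*Proof of Theorem* 1(b). Let $d=\lfloor1/(6\delta)\rfloor\ge1/(12\delta)$. In certain blocks, agent 1 is also told a *label* $c\in\{-1,1\}^b$, which is uniformly distributed and independent of the position within the block.

To *test* coordinate $s$ in such a block $k$ is to run a probe along

$$u(j,c)=\frac{c_s\,v(j,c)}{2d}\quad\text{for }j\text{ in block }k,$$

with $u=0$ elsewhere. Here $v$ denotes the weights at the start of the test. We run a test only when these weights do not depend on $c_s$ in block $k$.

During the test, the weights in block $k$ are $v(j,c)(1+zc_s/(2d))$ for an integer $z$ with $|z|<d$. This has three consequences.

First, the total weight of each position is unchanged, and within a block the label stays independent of the position. So (3) suffices for condition (ii) of Lemma 3.

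Second, $u$ sums to zero over each position, so agents $2,\dots,n$ assign probability $\frac12$ to the outcome $+$. In block $k$, agent 1 assigns it probability $\frac12+c_s/(4d+2zc_s)$, which differs from $\frac12$ by at least $1/(6d)\ge\delta$. Thus $A_t^\delta$ misses block $k$, and condition (i) holds in every period of the test.

Third, the test ends with the weights $v(j,c)(1\pm c_s/2)$. Every profile therefore keeps at least half of its weight.

*Case 1: $\lambda\le1$.* Here $1\le R\le M$. Let $\ell=\lceil R/(8n)\rceil$, so that $\ell\le R$ and $\ell\le M/(4n)$. Take $K=\ell$ blocks, all with labels, and let $b\ge1$ be the largest integer with $\ell2^b\le M/2$. The number of types is $\ell2^b+(n-1)(\ell+1)\le M$.

Give position $j$ the weight $\kappa^j$, where $\kappa=1+2/R$. If $\ell\ge2$, then $R>8n$ and $n\ell\le R/4$. Hence $\kappa^{n\ell}<2$, and every block has probability at least $1/(2\ell)$. Moreover $R(1-\lambda)\le1$, so

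$$\kappa\lambda\ge(1+2/R)(1-1/R)>1,$$

which gives (3). If $\ell=1$, the bound on the block's probability is trivial and condition (ii) is vacuous.

Test each coordinate in each block once. By Lemma 3, in every period of a test in block $k$, common belief fails with public probability at least $k/(2\ell)$. Therefore

$$\mathbf EN_A\ge bd^2\sum_{k=1}^\ell\frac k{2\ell}\ge\frac{\ell bd^2}4.$$

On the other hand, $R\le8n\ell$ and $M/R\le M/\ell<2^{b+2}$. Thus

$$\Phi\le R\big(1+\log(1+M/R)\big)\le32n\ell b,$$

which settles this case.

*Case 2: $\lambda>1$.* Labels long enough for the preceding argument would now require too many types. Instead we use a one-bit label repeatedly. Each time we restore it by a cut, and we spread the resulting loss of weight along the chain.

Let $\ell=\lfloor M/(4n)\rfloor\ge M/(8n)$ and $K=3\ell$. Call the first $\ell$ blocks the *head* and the last $\ell$ blocks the *tail*. Only tail blocks have labels, and $b=1$. The number of types is $3n\ell+n-1+\ell\le4n\ell\le M$. Set

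$$e_k=\begin{cases}0,&k\le\ell,\\(k-\ell)/\ell,&\ell<k\le2\ell,\\1,&k>2\ell.\end{cases}\tag{4}$$

The process runs in rounds $r=0,\dots,r^*-1$, where $r^*=\lceil\ell\log_2\lambda\rceil$. At the start of round $r$, each position in block $k$ has weight $2^{-re_k}$, and the labels are uniform. The round consists of one test in each tail block, followed by a cut to the starting weights of round $r+1$. The cut is feasible because each tail profile has kept at least half of its weight.

In round $r$, the weights of positions in adjacent blocks differ by a factor of at most $2^{r/\ell}<\lambda$, so (3) holds. By Lemma 3, common belief fails on the whole head in every period of every test. The head has prior probability $1/3$. Conditional on it, every cut yields $+$ and every test has mean duration $d^2$. Hence

$$\mathbf EN_A\ge\tfrac13\,\ell r^*d^2.$$

Since $R\le M\lambda^M$ and $r^*\ge\max\{1,\ell\log\lambda\}$, we have

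$$\Phi\le M(2+M\log\lambda)\le72n^2\ell r^*,$$

which settles this case too.

In both cases, the probability of $+$ depends only on the history, the block, and the label, all of which agent 1 knows. ∎

In Case 2, at states of the head, all agents correctly forecast a fair coin throughout the tests. Their agreement is even mutual knowledge of order $\ell$, since each iteration of the knowledge operator reaches at most $n-1$ further positions.

If we allow one nonbinary outcome, the lower bound also holds with independent, uniformly distributed types. Rename each agent's types by an independent uniform random permutation, and let an additional first outcome announce the permutations.

Finally, the polynomial bound is a property of learning. It has no counterpart for the general nondecreasing sequences in the Common Learning Theorem of Monderer and Samet (1995). To see this, let $1<\gamma<\lambda$, give the positions of block $k$ the weight $\gamma^{-k}$, and let the outcomes be constant. Let $S_t$ be the complement of block $K$ for $t<\gamma^{K-1}$, and $\Omega$ afterward. The expected number of periods in which $S_t$ is false is at most $2$. Yet by Lemma 3, $C_t^p(S_t)$ is empty in at least $\gamma^{K-1}$ periods.

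## 4. Counting for the Initial Information

Monderer and Samet also show that the convergence of beliefs about the initial information becomes common belief. We now count the failures of the corresponding one-period event.

Let $\pi_i^t$ be agent $i$'s posterior over profiles at time $t$, and define

$$F_t^\delta=\big\{\omega:\mathbf E\big[\,\|\pi_i^{t+1}-\pi_i^t\|\ \big|\ \Pi_i^t(\omega)\big]<\delta\text{ for all }i\big\}.$$

Let $N_F(\omega)$ be the number of $t\ge0$ with $\omega\notin C_t^p(F_t^\delta)$, and put

$$\Psi=M\,(\log M)\,\log(1+R/M).$$

For fixed $n$ and $p$, this is of order $\log M$, $M\log M$, or $M^2\log M$, according as $p$ is below, at, or above $1/n$.

**Theorem 2.**

(a) *In every model of size $M$, and for every $\delta>0$, $\mathbf EN_F\le64n^2\,\Psi/\delta^2$.*

(b) *For each $n$ and $p\in(0,1)$ there is $c_{n,p}>0$ such that, for all $M\ge10n$ and $0<\delta\le1/16$, some model of size $M$ with binary outcomes has $\mathbf EN_F\ge c_{n,p}\,\Psi/\delta^2$.*

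Unlike the constant in Theorem 1(b), the constant here depends on $p$. For part (a) we need one more inequality.

**Lemma 4.** *Let $Z$ and $\Delta$ be as in Lemma 2, and let $0<\eta\le1/2$. Then $\mathbf EZ^{1-\eta}\le1-\eta\Delta^2$.*

*Proof.* By the Cauchy–Schwarz inequality,

$$4\Delta^2\le\mathbf E(\sqrt Z-1)^2\;\mathbf E(\sqrt Z+1)^2=4\big(1-(\mathbf E\sqrt Z)^2\big).$$

So $\mathbf E\sqrt Z\le1-\Delta^2/2$. The inequality of weighted arithmetic and geometric means gives $Z^{1-\eta}\le(1-2\eta)Z+2\eta\sqrt Z$. Take expectations. ∎

*Proof of Theorem* 2(a). Let $\eta=1/(2n\log M)<1/2$. There are at most $M^n$ profiles, so every probability vector $q$ on them satisfies

$$\sum_\theta q_\theta^{1-\eta}\le M^{n\eta}<2.\tag{5}$$

Fix a history $h$ of length $t$ and a type $a$ that meets it. For the profiles $\theta\subseteq a$ that meet $h$, put $q_\theta=\mu(\theta\mid a\cap h)$ and $\Delta_\theta=\|\phi^t(\theta\cap h)-\phi^t(h)\|$. By Bayes' rule, the expected movement of the posterior of type $a$ is

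$$\rho_a=\sum_\theta q_\theta\,\|\phi^t(\theta\cap h)-\phi^t(a\cap h)\|.\tag{6}$$

Since $\phi^t(a\cap h)$ is the $q$-average of the $\phi^t(\theta\cap h)$, the triangle inequality gives $\rho_a\le2\sum_\theta q_\theta\Delta_\theta$.

On $h$ define

$$Y_t(a)=R\sum_{\theta\subseteq a}\mu(\theta\mid h)^{1-\eta}\ \ge\ R\mu(a\mid h).$$

By (5), the term of $\theta$ makes up a fraction at least $q_\theta/2$ of $Y_t(a)$. Applying Lemma 4 to each term, we get

$$Y_t(a)-\mathbf E[Y_{t+1}(a)\mid h]\ge\frac\eta2\,Y_t(a)\sum_\theta q_\theta\Delta_\theta^2\ge\frac\eta8\,Y_t(a)\rho_a^2.$$

By concavity of the logarithm,

$$\mathbf E\big[\log(1+Y_t(a))-\log(1+Y_{t+1}(a))\mid h\big]\ge\frac{\eta\rho_a^2}8\cdot\frac{Y_t(a)}{1+Y_t(a)}\ge\frac{\eta\rho_a^2}{16}\min\{1,R\mu(a\mid h)\}.$$

Apply Lemma 1 with $S=\{a:\rho_a\ge\delta\}$ and telescope as before. This gives

$$\mathbf EN_F\le\frac{16}{\eta\delta^2}\sum_a\log(1+Y_0(a)).$$

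By (5), the numbers $Y_0(a)$ of one agent's types sum to at most $2R$. Her types therefore contribute at most $M\log(1+2R/M)\le2M\log(1+R/M)$ to the last sum. ∎

*Proof of Theorem* 2(b). Let $d=\lfloor1/(16\delta)\rfloor$ and $b=\lfloor\log_2(M/2)\rfloor$. Let $\ell=\lfloor M/(10n)\rfloor$ if $p\ge1/n$, and $\ell=1$ otherwise. Take the chain with $3\ell$ blocks and no labels, with head and tail as before.

For each tail block $k$ and each $c\in\{-1,1\}^b$, add a *side profile* $(k,c)$, which has no position. It belongs to agent 1's type for block $k$. Agent 2 has one new type for each $c$, consisting of the side profiles with that value of $c$. Each remaining agent has one new type, consisting of all side profiles. There are at most $3n\ell+2n+2^b\le M$ types.

Suppose that the positions of tail block $k$ have total weight $W$, and that each of its side profiles has weight $W2^{-b}$. We *treat* the block as follows. Write the side weights as $W2^{-b-1}(1+y(c))$, starting from $y\equiv1$. For $s=1,\dots,b$ in turn, run a probe along

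$$u(k,c)=W2^{-b-1}\,y(c)\,\frac{c_s}{2d},$$

with $u=0$ elsewhere and $y$ taken at the start of the probe. The probe replaces $y(c)$ by $y(c)(1\pm c_s/2)$. So before the $s$th probe, $y$ is positive, has average $1$, and does not depend on $c_s$. Consequently $\sum u=0$ and $\sum|u|=W/(4d)$.

Agent 1's type $a$ for block $k$ thus keeps total weight $2W$ and forecasts a fair coin. By (6), in every period of these probes,

$$\rho_a=\frac{\sum|u|}{4W}=\frac1{16d}\ge\delta.$$

Hence $F_t^\delta$ misses $a$, and condition (i) of Lemma 3 holds.

After the $b$ probes, every side weight is still at least $W2^{-b-1}$. The treatment ends with a cut that lowers each side weight of block $k$ to $\zeta W2^{-b}$ and changes nothing else. The constant $\zeta\in[0,1/2]$ is chosen below. In all three cases, the prior gives the side profiles the weights required for a treatment.

*Case 1: $p<1/n$.* Give the positions equal weights and treat the only tail block, with $\zeta=0$. The type $a$ has public probability $1/2$ throughout the probes. Hence $\mathbf EN_F\ge bd^2/2$.

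*Case 2: $p=1/n$.* Give position $j$ the weight $2^{j/(3n\ell)}$, and let $\zeta=0$. Treat the tail blocks in increasing order. While block $k$ is treated, no earlier block has any side weight. The weights of the positions are strictly increasing, so (3) holds and gives condition (ii). The head has prior probability at least $1/8$. Conditional on it, every cut yields $+$ and every probe has mean duration $d^2$. By Lemma 3, $\mathbf EN_F\ge\ell bd^2/8$.

*Case 3: $p>1/n$.* Choose $\zeta\in(0,1/2]$, depending only on $n$ and $p$, such that

$$\frac{n-1}{n(1+\zeta)}>1-p.\tag{7}$$

Run rounds $r=0,\dots,r^*-1$, where $r^*=\lceil\ell\log\lambda/\log(1/\zeta)\rceil$. In round $r$, the positions of block $k$ have weight $\zeta^{re_k}$, with $e_k$ as in (4). Treat the tail blocks in increasing order, and then cut the weights of the positions to those of round $r+1$. Over the round, all weights in the tail, including the side weights, are multiplied by $\zeta$. The blocks can therefore be treated again.

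While block $k$ is treated, condition (ii) holds by (7) for agent 1's types in the earlier tail blocks. For all other owners it holds by (3), since $\zeta^{-r/\ell}<\lambda$. The head has prior probability $1/4$, so as before $\mathbf EN_F\ge r^*\ell bd^2/4$.

For fixed $n$ and $p$, the three bounds are of order $\delta^{-2}$ times $\log M$, $M\log M$, and $M^2\log M$, respectively. In each case this is the order of $\Psi/\delta^2$. ∎
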